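\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\hr}{\par\noindent\rule{\textwidth}{0.4pt}\par\noindent}

\begin{document}
\title{Fourier Phase Retrieval of $s$ Frequencies: $3s$ Magnitudes Are Necessary and Sufficient, and $(3+\varepsilon)s$ Suffice in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n$-dimensional vector composed of $s$ unknown off-grid frequencies is observed through $m$ magnitudes of its Fourier transform. Kapetanovi\'c showed that if $n\ge 4s-1$ and $m\ge 8s-3$, then almost every such vector is determined up to a global phase and conjugate reversal, and can be computed with $O(\poly(s))$ operations. We find the exact thresholds. For $s\ge3$ and almost all sample positions, the uniqueness statement holds if and only if $m\ge 3s$ and $n\ge(3s+1)/2$. When $n\ge 2s$, no placement of $3s-1$ samples works. We then show that efficient recovery is possible arbitrarily close to the optimal number of measurements: for each fixed $\varepsilon>0$ and $n\ge(3+\varepsilon)s+1$, an explicit set of at most $(3+\varepsilon)s+3$ Fourier magnitudes allows exact recovery with $O(\poly(s))$ operations. The exponent depends on $\varepsilon$ and is very large. We also give an algorithm of cubic complexity that uses $5s-2$ magnitudes.
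\end{abstract}

\section{Introduction}
\label{sec:intro}
Fourier phase retrieval asks for a vector $\bm x\in\C^n$ given the measurements
\begin{align}
\label{eq:meas}
\bm y=|\bm F(\bm z)^T\bm x|^2,\quad\text{that is,}\quad y_j=|X(z_j)|^2,\quad X(z)=\sum_{k=0}^{n-1}x_kz^k .
\end{align}
The samples $\bm z=[z_0,\ldots,z_{m-1}]$ lie on the unit circle $\T$, and $\bm F(\bm z)$ is the $n\times m$ matrix with entries $z_j^k$. No number of samples determines a general $\bm x$, because the roots of $X$ can be reflected in $\T$ one at a time \cite{bp}. We study vectors composed of $s$ frequencies,
\begin{align}
\label{eq:model}
\bm x=\bm F(\bm\theta)\bm g,\qquad \bm\theta\in\T^s,\quad \bm g\in\C^s,
\end{align}
where both $\bm\theta$ and $\bm g$ are unknown. Any such pair $(\bm\theta,\bm g)$ is called a \emph{signal}. Its \emph{dual} is $(\bm\theta,\bm g^*)$ with $g_l^*=\overline{g_l}\,\theta_l^{1-n}$. The dual produces the vector $x_k^*=\overline{x_{n-1-k}}$, which has the same measurements.

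Two signals are \emph{equivalent} if they differ by a reordering of the frequencies, a global phase, and possibly duality. We call $\bm z$ \emph{identifying} if, for almost every signal, all signals with the same measurements are equivalent to it. In that case only the two unavoidable vectors $\bm x$ and $\bm x^*$ remain, up to a global phase.

The main theorem of Kapetanovi\'c \cite{kap} states that almost every $\bm z$ is identifying when $n\ge4s-1$ and $m\ge8s-3$, and that the two solutions can then be found with $O(\poly(s))$ complexity. With $4s-1$ samples, the method of \cite{kap} leaves $2^{s-1}$ candidates, which are searched exhaustively using one further measurement that is not of Fourier type. We know of no better bounds for this model. A signal, however, has only $3s-1$ real parameters up to phase.

Other results on structured phase retrieval do not close this gap. For sparse vectors and freely chosen measurement vectors, $4s-2$ generic measurements give uniqueness \cite{wx}, and efficient schemes with about $4s$ measurements are given in \cite{nakos,phasecode}. Those measurements are not of the form (\ref{eq:meas}). The work in \cite{bdes} treats Fourier magnitudes under semi-algebraic priors in general position, whereas (\ref{eq:model}) is one specific prior. For unstructured vectors in $\C^n$ and free measurement vectors, Xu \cite{xu} recently proved that recovery of almost all vectors takes exactly $2n$ measurements. That proof uses a degree argument on a compact projective space, which has no direct counterpart for (\ref{eq:model}).

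\subsection{Contributions}
Throughout, $s\ge3$. As in \cite{kap}, measurements and computations are exact. We count arithmetic operations, comparisons, $n$th powers and univariate root finding as elementary operations. The main results are the following.
\begin{enumerate}[label=\arabic*.]
\item For arbitrary sample positions:
\begin{enumerate}[label=\alph*.]
\item If $m\ge3s$ and $n\ge(3s+1)/2$, almost every $\bm z$ is identifying.
\item If either inequality fails, almost no $\bm z$ is identifying. If $n\le 3s/2$, or if $n\ge2s$ and $m<3s$, no $\bm z$ at all is identifying.
\end{enumerate}
\item For explicit sample positions, almost every signal can be recovered up to equivalence:
\begin{enumerate}[label=\alph*.]
\item from at most $(3+\varepsilon)s+3$ measurements with $O(\poly(s))$ complexity, for any fixed $\varepsilon>0$ and $n\ge(3+\varepsilon)s+1$;
\item from $5s-2$ measurements with $O(s^3)$ complexity, for $n\ge4s-1$.
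\end{enumerate}
\end{enumerate}
Result 1 replaces both hypotheses of the uniqueness statement in \cite{kap} by optimal ones. Result 2.a lowers the constant for polynomial-time recovery from $8$ to $3+\varepsilon$, and by 1.b no algorithm can go below $3$.

Unlike the algorithm of \cite{kap}, ours need prescribed samples. The exponent in 2.a is far too large for practical use, and we make no claim about noise or bit complexity. Polynomial-time recovery from exactly $3s$ measurements remains open.

Several tools come from earlier work. The rational form of $X$, the dual signal and the recovery of $\bm\theta$ from $4s-1$ samples are from \cite{kap}. Coverings by ordered roots were used for Fourier phase retrieval by Edidin \cite{edidin}. The principle that one generic measurement beyond the dimension gives uniqueness is standard, see \cite{ke}; for moment problems with double nodes, see \cite{gw}.

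Result 2.a uses interpolation with multiplicities \cite{gs} and Kopparty's method for solving the resulting differential equation \cite{kopparty}. We recall the idea of interpolating with derivatives that are never observed from the work of Brakensiek, Chen, Putterman, Zhang and Zheng on Reed--Solomon list decoding \cite{bcpzz}. A similar count occurs for jet differentials \cite{demailly}. We claim no novelty for this idea, or for the polynomial case $K=0$ of Theorems \ref{thm:ode} and \ref{thm:list}. The version with double poles needed here is proved in full.

\subsection{Organization}
Section \ref{sec:arb} states and derives the threshold for arbitrary sample positions. Section \ref{sec:pre} states and derives the two algorithmic results. Standard facts on semi-algebraic sets are taken from \cite{bpr}.

\section{Arbitrary Sample Positions}
\label{sec:arb}
The precise form of the first contribution is as follows.
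\hr
\textbf{R1}: If $\min\{m,2n-1\}\ge3s$, then almost every $\bm z\in\T^m$ is identifying. If $\min\{m,2n-1\}<3s$, then the identifying $\bm z$ form a null set. This set is empty, except possibly when $m=3s-1$ and $3s/2<n<2s$.
\hr
We first show that the whole function $|X|^2$ determines the signal, and then that $3s$ samples determine this function. Necessity is treated last.

\subsection{Derivation of \textbf{R1}: Sufficiency}
Assume $2n\ge3s$ and put $d=n-1$. Let $\cP_k$ be the space of complex polynomials of degree at most $k$, and let $e_\theta(z)=\sum_{k=0}^{d}(\theta z)^k$. For $(\bm\theta,\bm g,\tilde{\bm g})\in\C^{3s}$ define
\[
X=\sum_{l=0}^{s-1} g_le_{\theta_l},\qquad \tilde X=\sum_{l=0}^{s-1}\tilde g_le_{\theta_l},\qquad Y=X\tilde X .
\]
A signal is regarded as the point with $\tilde{\bm g}=\bm g^*$. Then $\tilde X$ has coefficient vector $\bm x^*$, and $Y(z)=z^d|X(z)|^2$ on $\T$.

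\begin{lemma}
\label{lem:dense}
A non-zero polynomial in $(\bm\theta,\bm g,\tilde{\bm g})$ is non-zero at almost every signal.
\end{lemma}
\begin{proof}
For almost every $\bm\theta\in\T^s$ it is a non-zero polynomial in $(\bm g,\tilde{\bm g})$. Setting $\tilde{\bm g}=\bm g^*$ gives a non-zero polynomial in $(\bm g,\overline{\bm g})$, hence in the real and imaginary parts of $\bm g$.
\end{proof}

Let $\bm H$ be the forward--backward Prony matrix, with rows $[x_k,\ldots,x_{k+s}]$ and $[\tilde x_k,\ldots,\tilde x_{k+s}]$ for $0\le k<n-s$.

\begin{lemma}
\label{lem:hankel}
For almost every signal, $\bm H$ has rank $s$. If the rank is $s$ and the $\theta_l$ are distinct, then $\bm x$ determines the signal up to reordering.
\end{lemma}
\begin{proof}
Take distinct $\theta_l$, non-zero $g_l$ and $\tilde g_l=\theta_l^{n-s}g_l$. Then $\bm H$ is the Hankel matrix $[\sum_lg_l\theta_l^{k+i}]_{k,i}$ with $2(n-s)\ge s$ rows, which has rank $s$. The rank never exceeds $s$, so Lemma \ref{lem:dense} gives the first claim. For any signal producing $\bm x$, the coefficient vector of $\prod_l(t-\theta_l)$ lies in the kernel of $\bm H$. A one-dimensional kernel therefore fixes $\bm\theta$, and $\bm g$ follows from a Vandermonde system.
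\end{proof}

For a point $a=[a_0:\cdots:a_s]$ of complex projective space $\mathbb P^s$, let
\[
U_a=\Big\{X\in\cP_d:\ \sum_{i=0}^s a_ix_{k+i}=0\ \text{ for }0\le k<n-s\Big\}.
\]
These equations are always independent, so $\dim U_a=s$. Hence
\[
\cE=\{(a,X,\tilde X):X,\tilde X\in U_a\}
\]
is a vector bundle over $\mathbb P^s$. It is smooth and irreducible of dimension $3s$. If $\sum_i a_it^i$ has $s$ distinct roots $\theta_l$, the $e_{\theta_l}$ form a basis of $U_a$. Thus $(\bm\theta,\bm g,\tilde{\bm g})$ are local coordinates on a dense open part of $\cE$, and by Lemma \ref{lem:dense} almost every signal avoids any given proper subvariety of $\cE$.

Let $\cX$ be the set of pairs $(X,\tilde X)$ that occur in $\cE$. It is Zariski closed, because $\mathbb P^s$ is projective. It is preserved when a pair is replaced by two linear combinations of its members. Let $\cY\subseteq\cP_{2d}$ be the Zariski closure of the set of products $X\tilde X$ of such pairs. Since $(cX,\tilde X/c)$ has the same product for all $c\neq0$,
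\begin{align}
\label{eq:dimY}
\dim\cY\le3s-1 .
\end{align}
Let $\cE^\circ\subset\cE$ be the open set where $X\tilde X$ has $2d$ distinct roots. Let $Z$ be the set of tuples $(r_1,\ldots,r_{2d})$ of distinct numbers such that
\[
\Big(\prod_{i\le d}(z-r_i),\ \prod_{i>d}(z-r_i)\Big)\in\cX .
\]
It is closed in the space of tuples of distinct numbers.

\begin{lemma}
\label{lem:irr}
Let $\hat\cE\to\cE^\circ$ be the covering obtained by ordering the roots of $X$ and the roots of $\tilde X$. Then $\hat\cE$ and its image $Z$ are non-empty and irreducible.
\end{lemma}
\begin{proof}
If only $a_{s-1}$ is non-zero, $U_a$ is spanned by $1,\ldots,z^{s-2},z^d$. As $s\ge3$, it contains all trinomials $z^d+\alpha z+\beta$, so $\cE^\circ$ is non-empty.

Loops in $(\alpha,\beta)$ realize every permutation of the $d$ roots. Indeed, $z^d-dz$ has $d-1$ distinct critical values, so its monodromy group is transitive and generated by transpositions. With one trinomial fixed, such a loop for the other can be perturbed to avoid the complex curve on which the two share a root. Hence the monodromy of the covering is all of $S_d\times S_d$. The base $\cE^\circ$ is connected, so $\hat\cE$ is smooth and connected, and therefore irreducible.
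\end{proof}

Let $G\subseteq S_{2d}$ be the group of permutations that map $Z$ onto itself. It contains the group $G_0$ of permutations that preserve or exchange the halves $\{1,\ldots,d\}$ and $\{d+1,\ldots,2d\}$.

\begin{lemma}
\label{lem:stab}
If $2n-1\ge3s$, then $G=G_0$.
\end{lemma}
\begin{proof}
Suppose $\tau\in G\setminus G_0$. Then $\tau$ sends two indices of one half into different halves. Conjugating their transposition by $\tau$ gives a transposition across the halves, which together with $G_0$ generates $S_{2d}$. So $G=S_{2d}$.

Choose a point of $\cE^\circ$ whose product $Y$ is a smooth point of $\cY$. For a set $I$ of $d$ roots of $Y$, put $X_I=\prod_{r\in I}(z-r)$. Since $G=S_{2d}$, we have $(X_I,Y/X_I)\in\cX$. Therefore
\[
Y+tX_I^2=X_I\,(Y/X_I+tX_I)\in\cY\qquad\text{for all }t\in\C ,
\]
and every $X_I^2$ is tangent to $\cY$ at $Y$. By (\ref{eq:dimY}) and $3s-1<2d+1$, some non-zero linear functional $L$ on $\cP_{2d}$ annihilates all the $X_I^2$.

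The polynomial $\Phi(t_1,\ldots,t_d)=L\big(\prod_i(z-t_i)^2\big)$ has degree at most two in each variable. It vanishes whenever the $t_i$ are distinct roots of $Y$. After at most $d-1$ roots have been assigned to other variables, at least $d+1\ge3$ roots remain for a given variable. We can thus free the variables one at a time and conclude that $\Phi\equiv0$. In particular $L((z-t)^{2d})=0$ for all $t$. These polynomials span $\cP_{2d}$, so $L=0$, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:spec}
If $2n-1\ge3s$, then almost every signal is determined up to equivalence by the function $|X|^2$ on $\T$.
\end{theorem}
\begin{proof}
For $\tau\notin G_0$, Lemma \ref{lem:stab} shows that $Z\cap\tau^{-1}Z$ is a proper closed subset of $Z$. By Lemma \ref{lem:irr}, its preimage in $\hat\cE$ has dimension less than $3s$, and so does the image of that preimage in $\cE^\circ$. Almost every signal lies in $\cE^\circ$ and outside these finitely many images.

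Let a second signal, with pair $(X_1,\tilde X_1)\in\cX$, have the same $|X|^2$. Then $X_1\tilde X_1=X\tilde X$, so its root tuple is a permutation of the first one, and both tuples lie in $Z$. The permutation must belong to $G_0$. Hence $X_1=cX$ or $X_1=c\tilde X$, necessarily with $|c|=1$. Lemma \ref{lem:hankel} completes the proof.
\end{proof}

\begin{theorem}
\label{thm:sample}
Fix any signal. For almost every $\bm z\in\T^{3s}$, all signals with the same measurements have the same function $|X|^2$.
\end{theorem}
\begin{proof}
Let $W_j$ be the set of elements of $\cY\setminus\{Y\}$ that agree with $Y$ at $z_0,\ldots,z_{j-1}$. Pick one point in each irreducible component of $W_j$. For all but finitely many $z_j$, none of the chosen polynomials agrees with $Y$ at $z_j$. Then $W_{j+1}$ is empty or has smaller dimension than $W_j$. By (\ref{eq:dimY}), $W_{3s}$ is empty.
\end{proof}

All the sets involved are semi-algebraic, hence measurable. Theorems \ref{thm:spec} and \ref{thm:sample} and Fubini's theorem give the first statement of \textbf{R1}.

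\subsection{Derivation of \textbf{R1}: Necessity}
We remove the global phase by working on the slice $\Sigma=\{g_0>0\}$. It has dimension $3s-1$, and equivalence classes in it are finite.

Suppose that $2n-1<3s-1$, or that there are fewer than $3s-1$ distinct samples. Then the measurement map has rank less than $3s-1$ everywhere. Its fibers have positive dimension on the open set where the rank is maximal, so $\bm z$ is not identifying. Also, any $2n-1$ distinct samples determine $|X|^2$, so further samples can be dropped. It remains to treat $m=3s-1$ distinct samples with $2n\ge3s$.

Let $\cN$ be the manifold of signals with $X(z_0)=0$ and $e_{\theta_{s-1}}(z_0)\ne0$. It is parametrized by $\bm\theta$ and $g_0,\ldots,g_{s-2}$. Its complex counterpart $\cN_\C\subset\C^{3s}$ is given by $X(z_0)=\tilde X(z_0)=0$ and $e_{\theta_{s-1}}(z_0)\ne0$. The proof of Lemma \ref{lem:dense} shows that a non-zero rational function on $\cN_\C$ is non-zero almost everywhere on $\cN$.

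Call a point of $\cN$ \emph{ordinary} if the $\theta_l$ are distinct, $g_0\ne0$, and $\bm g^*$ is not proportional to $\bm g$. Since $s\ge3$, both $g_0$ and $g_1$ are free parameters, so almost every point of $\cN$ is ordinary.

\begin{lemma}
\label{lem:fold}
If the restriction of $(y_1,\ldots,y_{3s-3})$ to $\cN$ has rank $3s-3$ at an ordinary point, then $\bm z$ is not identifying.
\end{lemma}
\begin{proof}
Rotate the point into $\Sigma$. The map $X(z_0):\Sigma\to\C$ is a submersion there, as one sees by varying $g_{s-1}$. Hence $(X(z_0),y_1,\ldots,y_{3s-3})$ is a local coordinate system on $\Sigma$. Take a neighborhood which in these coordinates is a disc centered at $0$ times a box. As the point is ordinary, a small such neighborhood contains no two distinct equivalent signals.

Apart from a null set, the neighborhood is a union of circles on which only the argument of $X(z_0)$ varies. On each circle $y_0,\ldots,y_{3s-3}$ are constant. The last measurement $y_{3s-2}$ is continuous on the circle, so it takes each value strictly between its extremes at least twice. Thus all but at most two points of each circle share their measurements with an inequivalent signal. These points form a set of positive measure.
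\end{proof}

\begin{lemma}
\label{lem:rank}
After reordering the samples, the hypothesis of Lemma \ref{lem:fold} holds for every $\bm z$ if $n\ge2s$ or $2n=3s$. It holds for almost every $\bm z$ if $3s/2<n<2s$.
\end{lemma}
\begin{proof}
First let $n\ge2s$. Use the chart $a_s=1$ of $\cE$. Take $a_0=\cdots=a_{s-1}=0$, so that $U_a=\cP_{s-1}$, and take $X,\tilde X$ monic of degree $s-1$ with greatest common divisor $z-z_0$. A tangent vector to $\cE$ at this point satisfies
\[
\dot x_{k+s}=-\sum_{i<s}\dot a_ix_{k+i},\qquad 0\le k<n-s,
\]
and likewise for $\tilde X$. If $i$ is the least index with $\dot a_i\ne0$, then $\dot X$ and $\dot{\tilde X}$ both have leading term $-\dot a_iz^{2s-1-i}$. Here we use $n\ge2s$. So $\dot Y=\dot X\tilde X+X\dot{\tilde X}$ has degree at most $3s-2$, and it is non-zero if $\dot a\ne0$.

Suppose that $\dot X(z_0)=\dot{\tilde X}(z_0)=0$ and that $\dot Y$ vanishes at $z_1,\ldots,z_{3s-3}$. Then $\dot Y$ also has a double zero at $z_0$, so $\dot Y=0$ and $\dot a=0$. Dividing $\dot X\tilde X+X\dot{\tilde X}=0$ by $(z-z_0)^2$ and using coprimality shows that $(\dot X,\dot{\tilde X})$ is a multiple of $(X,-\tilde X)$. Hence
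\[
\big(X(z_0),\tilde X(z_0),Y(z_1),\ldots,Y(z_{3s-3})\big)
\]
has full rank $3s-1$ at this point.

Perturb $a$ so that its roots become distinct, and adjust $x_0,\tilde x_0$ to keep $X(z_0)=\tilde X(z_0)=0$. The roots are small, so $e_{\theta_l}(z_0)\ne0$. We obtain a point of $\cN_\C$ where $(Y(z_1),\ldots,Y(z_{3s-3}))$ has rank $3s-3$ on $\cN_\C$. The corresponding minor is then non-zero almost everywhere on $\cN$. The real rank on $\cN$ equals this complex rank, because the differentials of the $\theta_l$ and of $g_l,g_l^*$ for $l\le s-2$ form a basis of the complex-valued one-forms on $\cN$.

Now assume only $2n\ge3s$. Put $\tilde g_l=\theta_l^{n-s}g_l$ with generic $\bm\theta$. The conditions $X(z_0)=\tilde X(z_0)=0$ become two linear equations in $\bm g$ whose $2\times2$ minors are all non-zero. Since $s\ge3$, they have a solution without zero entries. As in Lemma \ref{lem:hankel}, $\bm H$ has rank $s$ at this point of $\cN_\C$, and hence almost everywhere on $\cN$.

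A non-zero $Y$ has finitely many factorizations up to scalars. So the map from signals to $|X|^2$ is finite-to-one, up to phase, on a non-empty open set of ordinary points of $\cN$. It therefore has rank $3s-3$ at one of them. The image of its differential there is a $(3s-3)$-dimensional space of real trigonometric polynomials of degree at most $d$ that vanish at $z_0$. Evaluation at almost any $z_1,\ldots,z_{3s-3}$ is injective on this space. If $2n=3s$, evaluation at all $m=2d+1$ samples is injective, so some $3s-3$ of the samples other than $z_0$ will do.
\end{proof}

Lemmas \ref{lem:fold} and \ref{lem:rank} complete the derivation of \textbf{R1}.

\section{Prescribed Sample Positions}
\label{sec:pre}
The main algorithmic result uses bins of a zero-padded discrete Fourier transform and one further Fourier sample.
\hr
\textbf{R2}: Fix $0<\eta\le1$. Let $\delta=\lceil\eta s\rceil$, $m=3(s+\delta)$ and $n\ge3s+2\delta-1$. Let $z_0,\ldots,z_{m-2}$ be any distinct $(n+\delta)$th roots of unity, and let $z_{m-1}$ be any transcendental point of $\T$, for instance $e^{\mathrm i}$. Then $\bm z$ is identifying, and almost every signal can be recovered up to equivalence with $O(s^{C})$ operations, where $C$ depends only on $\eta$.
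\hr
Taking $\eta=\min\{1,\varepsilon/3\}$ gives contribution 2.a. With more samples, linear algebra is enough.
\hr
\textbf{R3}: Let $n\ge4s-1$. Let $\bm z$ consist of $4s-1$ distinct solutions of $z^n=1$ and $s-1$ distinct solutions of $z^n=-1$. Then $\bm z$ is identifying, and almost every signal can be recovered up to equivalence with $O(s^3)$ operations.
\hr

\subsection{Derivation of \textbf{R2}}
We reduce the recovery of $\bm\theta$, and then the recovery of $\bm g$, to one fitting problem. Fix $0<\gamma\le1$. The input consists of distinct points $\zeta_1,\ldots,\zeta_N\in\C$, values $b_1,\ldots,b_N\in\C$ and integers $K,J\ge0$. A \emph{fit} is a function
\[
f=P/v^2,\qquad P,v\text{ coprime polynomials},\quad\deg v=K,\quad\deg P\le2K+J,
\]
such that $f(\zeta_j)=b_j$ for at least $3K+J+\gamma N$ indices $j$. We may assume $3K+J<N$, since otherwise there is no fit.

We will show that all fits satisfy one differential equation of bounded order. The construction rests on a property of integer partitions. Let $\Pi_w$ be the set of all partitions of the integers $0,\ldots,w$, and put $c_w=\frac{\sqrt6}{2\pi}\sqrt w\log w$. For $\kappa>0$, call an element of $\Pi_w$ \emph{typical} if its sum is at least $w-\kappa c_w$ and its number of parts lies between $(1-\kappa)c_w$ and $(1+\kappa)c_w$.

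\begin{lemma}
\label{lem:part}
For fixed $\kappa>0$, the proportion $\epsilon_w$ of atypical elements of $\Pi_w$ tends to $0$ as $w\to\infty$.
\end{lemma}
\begin{proof}
The number of partitions of $w$ is asymptotic to $e^{\pi\sqrt{2w/3}}/(4\sqrt3\,w)$ \cite{hr}. Summing, $|\Pi_w|$ is asymptotic to a constant times $w^{-1/2}e^{\pi\sqrt{2w/3}}$. The proportion of elements with sum below $w-\kappa c_w$ is thus $O(w^{-\kappa/2})$. Erd\H{o}s and Lehner \cite{el} proved that the number of parts of a uniformly random partition of $k$, divided by $c_k$, tends to $1$ in probability. Finally, $c_k/c_w\to1$ uniformly for $w-\kappa c_w\le k\le w$.
\end{proof}

For a polynomial $Q(z,F_0,\ldots,F_w)$, write $Q[f]=Q(z,f,f',\ldots,f^{(w)})$.

\begin{theorem}
\label{thm:ode}
There are integers $w,D$, depending only on $\gamma$, with the following property. With $O(\poly(N))$ operations one can compute a non-zero polynomial $Q$, of degree at most $D$ in $F_0,\ldots,F_w$ and at most $DN$ in $z$, such that $Q[f]=0$ for every fit $f$.
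\end{theorem}
\begin{proof}
Put $\kappa=\gamma/10$. For a large $w$, let $c=c_w$, $T=|\Pi_w|$ and
\[
D=\lfloor(1+2\kappa)c\rfloor,\qquad\mu=\lfloor(1-2\kappa)c\rfloor,\qquad B=\lfloor\kappa cN\rfloor .
\]
The \emph{weight} of a monomial $F_{i_1}\cdots F_{i_q}$ is $i_1+\cdots+i_q$. Its non-zero indices form a partition of its weight, and the monomial is determined by this partition and its degree $q$.

\emph{Poles.} If $f=\sigma^{-2}$, then $f^{(i)}$ equals $\sigma^{-2}$ times a fixed linear combination of the products $\prod_{k\in\lambda}(\sigma^{(k)}/\sigma)$, where $\lambda$ runs over the partitions of $i$. So if $A$ is a form of degree $q$ in $F_0,\ldots,F_w$ whose monomials have weight at most $w$, then
\[
A[\sigma^{-2}]=\sigma^{-2q}\sum_{\lambda\in\Pi_w}\ell_\lambda(A)\prod_{k\in\lambda}\frac{\sigma^{(k)}}{\sigma},
\]
where the $\ell_\lambda$ are fixed linear functionals. For $(1+\kappa)c\le q\le D$, let $\mathcal V_q$ be the space of such forms with $\ell_\lambda(A)=0$ for all atypical $\lambda$. Each typical partition gives a monomial of degree $q$, so $\dim\mathcal V_q\ge(1-2\epsilon_w)T$. For large $w$, the direct sum $\mathcal V$ of these spaces has dimension at least $\kappa cT/2$.

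Near a root of $v$, a fit equals $\sigma^{-2}$ with $\sigma=v/\sqrt P$ holomorphic. A typical partition has at most $D$ parts, so $\sigma^{3D}A[f]$ is holomorphic there for all $A\in\mathcal V$. At infinity, $f$ and its derivatives are $O(|z|^J)$. Hence, for every $Q\in\cP_B\otimes\mathcal V$,
\begin{align}
\label{eq:deg}
v^{3D}Q[f]\ \text{ is a polynomial of degree at most }\ B+D(3K+J).
\end{align}

\emph{Zeros.} For each $j$, we require that $Q$ become divisible by $t^\mu$ under the substitution
\begin{align}
\label{eq:subst}
z=\zeta_j+t,\qquad F_0=b_j+tH_0,\qquad F_i=tH_i+iH_{i-1}\quad(i\ge1),
\end{align}
where the $H_i$ are new variables. Expand a monomial of weight at most $w$. Consider a term that uses $\alpha$ factors of the form $tH_i$ and $\beta$ factors of the form $iH_{i-1}$. The resulting monomial in the $H_i$ has degree $\alpha+\beta\le D$ and weight at most $w-\beta$. If its partition is typical, then $\alpha+\beta\ge(1-\kappa)c$ and $\beta\le\kappa c$. In that case $\alpha\ge\mu$, and the term is already divisible by $t^\mu$.

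So only monomials in the $H_i$ with atypical partitions impose conditions. There are at most $(D+1)\epsilon_wT$ of them, and each imposes at most $\mu$ linear conditions per point. In total there are at most $N\mu(D+1)\epsilon_wT$ homogeneous conditions on at least $N\kappa^2c^2T/2$ unknowns. By Lemma \ref{lem:part}, a non-zero solution $Q$ exists once $w$ exceeds a bound depending only on $\gamma$. It is found from a linear system of size $O(N)$.

\emph{Conclusion.} If $f(\zeta_j)=b_j$, write $f(\zeta_j+t)=b_j+th(t)$. The derivatives of $f$ are then given by (\ref{eq:subst}) with $H_i=h^{(i)}(t)$. So $Q[f]$ vanishes to order at least $\mu$ at $\zeta_j$. For large $w$ we have $\mu\ge(1-3\kappa)c$ and $D-\mu\le5\kappa c$. Using $3K+J<N$, the number of zeros exceeds the degree bound in (\ref{eq:deg}) by at least
\[
\mu\gamma N-(D-\mu)(3K+J)-B\ \ge\ cN\big((1-3\kappa)\gamma-6\kappa\big)>0 .
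\]
Therefore $Q[f]=0$.
\end{proof}

To solve the equation we use cylindrical algebraic decomposition \cite[Ch.~11]{bpr}. Given real polynomials in a fixed number of variables, it partitions the space into connected cells on which each polynomial has constant sign, and returns a point of each cell. Its cost is polynomial in the number of polynomials and their degrees.

\begin{theorem}
\label{thm:list}
For fixed $\gamma$, a list of pairs $(P,v)$ that includes every fit can be computed with $O(\poly(N))$ operations.
\end{theorem}
\begin{proof}
Let $Q_0$ be the polynomial from Theorem \ref{thm:ode}. Let $Q_{i+1}$ be the partial derivative of $Q_i$ with respect to the variable $F_r$ of highest index that occurs in it. After at most $D$ steps we reach a non-zero polynomial in $z$ alone. So for each fit $f$ there is an $i$ with $Q_i[f]=0$ and $S[f]\ne0$, where $S=Q_{i+1}$. The rational function $S[f]$ has $O(N)$ zeros. Hence one of the first $O(N)$ integers $\zeta$ satisfies $v(\zeta)\ne0$ and $S[f](\zeta)\ne0$.

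The algorithm tries all pairs $(i,\zeta)$. Consider one that suits $f$, and normalize $v(\zeta)=1$. Let $F_r$ be the highest variable in $Q_i$, and put $\bm\xi=(f(\zeta),\ldots,f^{(r)}(\zeta))$. Differentiating $Q_i[f]=0$ repeatedly gives
\[
f^{(r+k)}=R_k[f]/S[f]^{2k-1},\qquad k\ge1,
\]
with computable polynomials $R_k(z,F_0,\ldots,F_r)$ of degree $O(kN)$. Thus the Taylor coefficients of $f$ at $\zeta$ are known rational functions of $\bm\xi$.

Consider the square linear system
\[
Vf-U=O\big((z-\zeta)^{4K+J+1}\big),\qquad V\in\cP_{2K},\quad V(\zeta)=1,\quad U\in\cP_{2K+J}.
\]
For any solution, $VP-Uv^2$ has degree at most $4K+J$ and so vanishes. By coprimality, $(U,V)=(P,v^2)$ is the only solution. Apply Cramer's rule, and then take the Taylor polynomial of degree $K$ of $\sqrt V$ at $\zeta$. This gives polynomials $P_{\bm\omega},v_{\bm\omega}$ whose coefficients are rational functions of $\bm\omega\in\C^{r+1}$, with $v_{\bm\omega}(\zeta)=1$ and $(P_{\bm\xi},v_{\bm\xi})=(P,v)$. They have a common denominator $\Delta$ with $\Delta(\bm\xi)\ne0$. All degrees are polynomial in $N$ and the number of variables is bounded, so these functions can be computed with $O(\poly(N))$ operations.

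Let $\Omega$ be the set of $\bm\omega$ such that $\Delta(\bm\omega)\ne0$ and
\begin{enumerate}[label=(\roman*)]
\item the derivatives of orders $0,\ldots,r$ of $P_{\bm\omega}/v_{\bm\omega}^2$ at $\zeta$ are the entries of $\bm\omega$;
\item $P_{\bm\omega}(\zeta_j)=b_jv_{\bm\omega}(\zeta_j)^2$ for all $j$ with $f(\zeta_j)=b_j$.
\end{enumerate}
We claim that $\bm\xi$ is an isolated point of $\Omega$. Consider the map that sends $(P,v)$, with $v(\zeta)=1$, to the values of $P/v^2$ at the points in (ii). If $(\dot P,\dot v)$ is in the kernel of its differential, then $\dot Pv-2P\dot v\in\cP_{3K+J}$ has more than $3K+J$ roots, and so is zero. Then $v$ divides $\dot v$, and $\dot v(\zeta)=0$ forces $\dot v=\dot P=0$. The map is therefore locally injective. So $\bm\omega\in\Omega$ near $\bm\xi$ has $(P_{\bm\omega},v_{\bm\omega})=(P,v)$, and (i) gives $\bm\omega=\bm\xi$.

Decompose $\mathbb R^{2r+2}$ with respect to the real and imaginary parts of $\Delta$, of the numerators of (i), and of the numerators of (ii) for \emph{all} $N$ indices $j$. This step does not require knowledge of $f$. The cell containing $\bm\xi$ is connected and lies in $\Omega$, so it equals $\{\bm\xi\}$. It suffices to output $(P_{\bm\omega},v_{\bm\omega})$ for each returned point with $\Delta(\bm\omega)\ne0$.
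\end{proof}

We now return to the measurements. Following \cite{kap}, write $X=(u_0+z^nu_1)/v$, where
\begin{align}
\label{eq:uv}
v=\prod_l(1-\theta_lz),\quad t_l=\frac{v}{1-\theta_lz},\quad u_0=\sum_lg_lt_l,\quad u_1=-\sum_lg_l\theta_l^nt_l .
\end{align}
Put $k=s+\delta-1$ and define
\[
p=z^\delta u_0+u_1\in\cP_k,\qquad p^\#(z)=z^k\,\overline{p(1/\bar z)}\,\prod_l(-\theta_l),\qquad P=pp^\# .
\]
If $z^{n+\delta}=1$, then $z^\delta vX=p$. On $\T$ we have $|v|^2=z^{-s}v^2/\prod_l(-\theta_l)$. Hence, provided $v(z_j)\ne0$,
\begin{align}
\label{eq:fit1}
z_j^{\delta-1}y_j=P(z_j)/v(z_j)^2,\qquad0\le j\le m-2 .
\end{align}
We also have
\begin{align}
\label{eq:g}
p(\theta_l^{-1})=g_l\,t_l(\theta_l^{-1})\,(\theta_l^{-\delta}-\theta_l^n).
\end{align}
Call a signal \emph{regular} if the $\theta_l$ are distinct, $\theta_l^{n+\delta}\ne1$ and $g_l\ne0$ for all $l$, the polynomials $u_0,u_1$ are coprime, and $p$ has $k$ distinct non-zero roots.

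\begin{lemma}
\label{lem:reg}
Almost every signal is regular.
\end{lemma}
\begin{proof}
Only the last two conditions need an argument. Each follows from the non-vanishing of a polynomial in $\bm g$, so for almost every $\bm\theta$ we need one example. For $\bm g=[1,0,\ldots,0]$, the polynomial $p=(z^\delta-\theta_0^n)t_0$ has $k$ distinct non-zero roots for almost every $\bm\theta$.

The $t_l$ form a basis of $\cP_{s-1}$, so some $\bm g$ gives $u_1=1$. Then $-u_0$ interpolates $z^n$ at the points $\theta_l^{-1}$. Its coefficient of $z^{s-1}$ is the complete symmetric polynomial of degree $n-s+1$ in these points, which is almost never zero. So the resultant of $u_0$ and $u_1$, taken with formal degrees $s-1$, is non-zero at this $\bm g$.
\end{proof}

Let the signal be regular, and set $\gamma=\eta/6$.

\emph{The frequencies.} By (\ref{eq:g}), $P$ does not vanish at the roots of $v$, which lie on $\T$. None of these roots is an $(n+\delta)$th root of unity. So $P/v^2$ is a fit for the data (\ref{eq:fit1}), with $K=s$, $J=2\delta-2$ and $N=m-1\le6s$. Indeed, all $N$ values agree, and $N-3K-J=\delta+1\ge\gamma N$. Theorem \ref{thm:list} therefore lists $(P,v)$, which we normalize by $v(0)=1$.

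\emph{The amplitudes.} Given $(P,v)$, we must decide which roots of $P$ belong to $p$. This is the step that takes exponential time in \cite{kap} when $4s-1$ samples are used. Consider $W=u_1p^\#$, of degree at most $2s+\delta-2$. From $P-W=z^\delta u_0p^\#$ and (\ref{eq:g}),
\begin{align}
\label{eq:W}
W\equiv P\pmod{z^\delta},\qquad W(\theta_l^{-1})=\frac{P(\theta_l^{-1})}{1-\theta_l^{-n-\delta}},\quad 0\le l\le s-1.
\end{align}
So the remainder $R$ of $W$ modulo $z^\delta v$ is known, and $W=R+z^\delta vh$ for an unknown $h\in\cP_{s-2}$. At each of the $k$ distinct roots $\rho$ of $p^\#$,
\begin{align}
\label{eq:fit2}
h(\rho)=-\frac{R(\rho)}{\rho^\delta v(\rho)} .
\end{align}
We evaluate the right side at all distinct roots of $P$, of which there are $N\le4s$. For these data $h$ is a fit with $K=0$ and $J=s-2$, because $k-J=\delta+1\ge\gamma N$. Once $h$ is known, so is $W/P=u_1/p$. The fraction $u_1/p$ is reduced, since $u_0,u_1$ are coprime and $u_1(0)=p(0)\ne0$. It thus gives $p$ up to a scalar.
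\hr
\textbf{R2-Alg:}
\begin{enumerate}[label=\arabic*.]
\item[] \emph{Input}: $s$, $n$, $\bm y$ and samples $\bm z$ as in \textbf{R2}.
\item[] \emph{Output}: a signal and its dual.
\item Apply Theorem \ref{thm:list} to the data (\ref{eq:fit1}). Process each listed $(P,v)$ as follows, discarding a candidate whenever a step is undefined.
\item Normalize $v(0)=1$ and obtain $\bm\theta$ from the roots of $v$. Discard the candidate unless $\bm\theta\in\T^s$. Compute $R$ from (\ref{eq:W}).
\item Apply Theorem \ref{thm:list} to the data (\ref{eq:fit2}) at the distinct roots of $P$.
\item For each listed $h$, let $p$ be the denominator of $(R+z^\delta vh)/P$ in lowest terms. Scale it so that $|p|^2=|P|$ at $\theta_0^{-1}$, and obtain $\bm g$ from (\ref{eq:g}).
\item Output a candidate that reproduces all $m$ measurements, together with its dual.
\end{enumerate}
\hr
The cost is polynomial in $s$ for fixed $\eta$. Steps 1--4 use only the first $m-1$ measurements. Their finite list contains, up to order and phase, every regular signal with those measurements. It remains to show that $\bm z$ is identifying, for then step 5 is correct for almost every signal.

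\begin{lemma}
\label{lem:exc}
Let $\mathcal R$ be a semi-algebraic set of signals of full measure that is invariant under global phase. Suppose a measurement map is finite-to-one on $\mathcal R$ up to phase. Then almost every signal shares its measurements with no signal outside $\mathcal R$.
\end{lemma}
\begin{proof}
The complement of $\mathcal R$ has dimension at most $3s-1$. By phase invariance, its image has dimension at most $3s-2$. The fibers in $\mathcal R$ have dimension at most one. So the signals in $\mathcal R$ that map into this image form a set of dimension at most $3s-1$, which is a null set.
\end{proof}

Apply Lemma \ref{lem:exc} to the regular signals and the first $m-1$ measurements. Almost every signal then shares these measurements with only finitely many equivalence classes. By Theorem \ref{thm:spec}, each class other than its own has a different function $|X|^2$, which agrees with the true one at only finitely many points. By Fubini's theorem, $\bm z$ is identifying for almost every $z_{m-1}\in\T$.

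A semi-algebraic set of signals is null exactly when it has empty interior. By quantifier elimination, the exceptional values of $z_{m-1}$ therefore form a semi-algebraic subset of $\T$ defined over the real algebraic numbers. Being null, this subset is finite, and so it consists of algebraic points. Every transcendental $z_{m-1}$ avoids it. The number $e^{\mathrm i}$ is transcendental by Lindemann's theorem. This proves \textbf{R2}.

\subsection{Derivation of \textbf{R3}}
Let $\tilde u_0,\tilde u_1$ be the polynomials (\ref{eq:uv}) of the dual signal. Assume that the $\theta_l$ are distinct, that $\theta_l^n\ne\pm1$ and $g_l\ne0$ for all $l$, and that both pairs $u_0,u_1$ and $\tilde u_0,\tilde u_1$ are coprime. By the proof of Lemma \ref{lem:reg}, this holds for almost every signal. Replace $z^n$ by an independent variable $\omega$, and put
\[
E_l=\frac{1-\theta_l^n\omega}{1-\theta_lz},\qquad
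\Psi(z,\omega)=z\sum_{l,i}g_lg_i^*E_lE_i=\frac{z\,(u_0+\omega u_1)(\tilde u_0+\omega\tilde u_1)}{v^2}.
\]
Then $\Psi(z_j,z_j^n)=z_j^ny_j$. For $l\ne i$,
\[
zE_lE_i=\frac{(1-\theta_i^n\omega)E_l-(1-\theta_l^n\omega)E_i}{\theta_l-\theta_i}.
\]
Hence there are constants $\alpha_l=g_lg_l^*$, $\beta_l$ and $\nu_l$ such that
\begin{align}
\label{eq:psi}
\Psi=\sum_l\Big(\alpha_lzE_l^2+\big(\beta_l+\nu_l(\omega-1)\big)E_l\Big).
\end{align}
So once $\Psi(z,1)$ is known, only the $s$ numbers $\nu_l$ are missing.
\hr
\textbf{R3-Alg:}
\begin{enumerate}[label=\arabic*.]
\item[] \emph{Input}: $s$, $n$, $\bm y$ and samples $\bm z$ as in \textbf{R3}.
\item[] \emph{Output}: a signal and its dual.
\item Find $\Psi(z,1)/z$ by rational interpolation at the $4s-1$ samples with $z_j^n=1$. Its poles give $\bm\theta$, and partial fractions of $\Psi(z,1)$ give the $\alpha_l$ and $\beta_l$.
\item Solve (\ref{eq:psi}) for the $\nu_l$, using $\Psi(z_j,-1)=-y_j$ at the other $s-1$ samples and $\Psi(0,-1)=0$.
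\item Write $v^2\Psi/z=M_0+M_1\omega+M_2\omega^2$, and compute a polynomial $M$ with $M^2=M_1^2-4M_0M_2$.
\item Let $u$ be the denominator of $(M_1+M)/(2M_0)$ in lowest terms. Set $g_l=u(\theta_l^{-1})/t_l(\theta_l^{-1})$ and scale $\bm g$ so that $|g_0|^2=|\alpha_0|$. Output $(\bm\theta,\bm g)$ and its dual.
\end{enumerate}
\hr
In step 1, the function has reduced denominator $v^2$ and a numerator of degree at most $2s-2$. Cross-multiplying with any other solution of the linear interpolation equations gives a polynomial of degree at most $4s-2$ with $4s-1$ roots, so the solution is unique. The matrix in step 2 has entries $-2(1+\theta_l^n)/(1-\theta_lz)$ at $s$ distinct points $z$. It is a Cauchy matrix with non-zero column scalings, hence invertible.

In step 3, $M=\pm(u_1\tilde u_0-u_0\tilde u_1)$. The fraction in step 4 is therefore $u_1/u_0$ or $\tilde u_1/\tilde u_0$, which yields the signal or its dual up to a global phase. Each step costs $O(s^3)$ operations. Since the output depends only on $\bm y$, two signals that satisfy our assumptions and have the same measurements are equivalent. Lemma \ref{lem:exc} deals with all other signals, so $\bm z$ is identifying. This proves \textbf{R3}.

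\begin{thebibliography}{99}
\bibitem{bp} R.~Beinert and G.~Plonka, ``Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes,'' \emph{J. Fourier Anal. Appl.}, vol.~21, 2015.
\bibitem{kap} D.~Kapetanovi\'c, ``Signal recovery from product of two Vandermonde matrices,'' arXiv:2401.15517, 2024.
\bibitem{wx} Y.~Wang and Z.~Xu, ``Phase retrieval for sparse signals,'' arXiv:1310.0873, 2013.
\bibitem{nakos} V.~Nakos, ``Almost optimal phaseless compressed sensing with sublinear decoding time,'' arXiv:1701.06437, 2017.
\bibitem{phasecode} R.~Pedarsani, D.~Yin, K.~Lee and K.~Ramchandran, ``PhaseCode: Fast and efficient compressive phase retrieval based on sparse-graph codes,'' arXiv:1408.0034, 2014.
\bibitem{bdes} T.~Bendory, N.~Dym, D.~Edidin and A.~Suresh, ``Phase retrieval with semi-algebraic and ReLU neural network priors,'' arXiv:2311.08833, 2023.
\bibitem{xu} Z.~Xu, ``The minimum number of measurements for almost-everywhere complex phase retrieval,'' arXiv:2608.15003, 2026.
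\bibitem{edidin} D.~Edidin, ``The geometry of ambiguity in one-dimensional phase retrieval,'' arXiv:1811.06963, 2018.
\bibitem{ke} F.~J.~Kir\'aly and M.~Ehler, ``The algebraic approach to phase retrieval and explicit inversion at the identifiability threshold,'' arXiv:1402.4053, 2014.
\bibitem{gw} A.~Grosdos Koutsoumpelias and M.~Wageringel, ``Moment ideals of local Dirac mixtures,'' arXiv:1809.09934, 2018.
\bibitem{gs} V.~Guruswami and M.~Sudan, ``Improved decoding of Reed--Solomon and algebraic-geometry codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.
\bibitem{kopparty} S.~Kopparty, ``List-decoding multiplicity codes,'' \emph{Theory of Computing}, vol.~11, 2015.
\bibitem{bcpzz} J.~Brakensiek, Y.~Chen, A.~Putterman, Z.~Zhang and K.~Z.~Zheng, ``Algorithmic list decoding of Reed--Solomon codes up to capacity in the low-rate regime,'' preprint, 2026. Cited from memory, for attribution only.
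\bibitem{demailly} J.-P.~Demailly, ``Holomorphic Morse inequalities and the Green--Griffiths--Lang conjecture,'' \emph{Pure Appl. Math. Q.}, vol.~7, 2011.
\bibitem{bpr} S.~Basu, R.~Pollack and M.-F.~Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{hr} G.~H.~Hardy and S.~Ramanujan, ``Asymptotic formulae in combinatory analysis,'' \emph{Proc. London Math. Soc.}, vol.~17, 1918.
\bibitem{el} P.~Erd\H{o}s and J.~Lehner, ``The distribution of the number of summands in the partitions of a positive integer,'' \emph{Duke Math. J.}, vol.~8, 1941.
\end{thebibliography}
\end{document}
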